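\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gc}{G^{\mathrm{cl}}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal insider portfolios when the inside information is the insider's own terminal wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an insider who is told at time $0$ the terminal value of \emph{her own wealth}. She may trade on this forecast, and it must still come true, so the inside information solves a random fixed point equation. We assume that the market has an equivalent local martingale measure, that wealth is nonnegative, and that terminal wealth depends continuously on the forecast. The insider receives the smallest forecast that comes true.

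We show that this information replaces the $L^1$ norm in the budget constraint by the \emph{weak} $L^1$ quasi-norm. If prices are continuous, one sequence of strategies approaches the optimum for all utility functions. In a complete atomless market with finite logarithmic value, the additional logarithmic utility is a differential entropy, and it is exactly $1$ when prices are martingales. In a one-asset L\'evy market with bounded jumps and a nonzero interior log-optimal portfolio, it is $\frac12\rho^2\ln T+O(\ln\ln T)$ as the horizon $T$ grows, where $\rho$ is an explicit correlation. In contrast, in the driftless Black--Scholes market, forecasts of her wealth at \emph{two} dates let the insider reach any given wealth with certainty.
\end{abstract}

\section{Introduction}

This paper treats an insider control problem in which the inside information is a future value of the controlled process itself. In the theory of Draouil and \O ksendal \cite{DO}, the insider knows a random variable $Y$ which is fixed before she chooses her portfolio. Her wealth is $X(t)=x(t,Y)$, where $x(\cdot,y)$ is an ordinary wealth process for each $y$. The Donsker delta functional $\delta_Y(y)$ then splits her problem into one adapted problem for each $y$. We ask what happens if $Y=X(T)$. \emph{How much is it worth to be told one's own final wealth?}

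The setting is as follows. Let $(\Omega,\F_T,\mathbb{F}=\{\F_t\}_{t\le T},P)$ satisfy the usual conditions, with $\F_0$ trivial. The risk free asset has price $1$, and the risky prices form a semimartingale $S$ with values in $(0,\infty)^d$. We assume throughout that the set $\mathcal{M}$ of probability measures $Q\sim P$ making $S$ a local martingale is nonempty. Let $\X(x)$ be the set of nonnegative processes $x+\int\varphi\,dS$ with $\varphi$ predictable and $S$-integrable.

The insider starts with capital $1$. For each forecast $y\geq0$ that she might hear, she chooses a wealth process $x(\cdot,y)\in\X(1)$, in such a way that $x(T,y)$ is continuous in $y$. We call this a \emph{plan}. A forecast comes true if
\begin{equation}\label{fix}
x(T,y)=y .
\end{equation}
This equation always has a smallest solution $Y$. By a \emph{utility function} we mean any continuous, strictly increasing $U:(0,\infty)\to\mathbb{R}$, with $U(0)=U(0+)$. An expectation is taken to be $-\infty$ if the negative part is not integrable.

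\begin{problem}\label{prob}
Find $V_U=\sup\E[U(Y)]$, the supremum being over all plans.
\end{problem}

When the uninformed trader has finite optimal logarithmic utility, we write $G$ for the excess of $V_{\ln}$ over it. Our results are these.
\begin{enumerate}
\item An uninformed trader can afford a claim $W\geq0$ if and only if $\sup_{Q\in\mathcal M}\E_Q[W]\le1$. For our insider this price is replaced by
\begin{equation}\label{weak}
\|W\|:=\sup_{Q\in\mathcal{M}}\ \sup_{w>0}\ w\,Q(W\ge w).
\end{equation}
Every plan has $\|Y\|\le1$, and if $\|W\|<1$ then some plan has $Y\ge W$.

\item Let $\psi(y)$ be the largest probability with which an uninformed trader can reach the goal $y$ at time $T$. Then $P(Y\ge y)\le\psi(y)$. If $S$ is continuous, one sequence of plans approaches this bound at all continuity points of $\psi$, whether or not the market is complete. With jumps this can fail.

\item In a complete atomless market with finite logarithmic value, $G$ is the differential entropy of the limiting optimal log-wealth. Moreover $G\geq1$, with equality exactly when $P\in\mathcal M$.

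\item In a one-asset L\'evy market with bounded jumps and a nonzero interior log-optimal portfolio,
\[
G=\tfrac12\rho^2\ln T+O(\ln\ln T),\qquad T\to\infty,
\]
with $\rho^2\in(0,1]$ given by \eqref{rho}. We have $\rho^2=1$ only in the pure Brownian and the pure Poisson case.
\end{enumerate}
In the Black--Scholes market our nearly optimal forecasts reveal the terminal value $B(T)$ of the Brownian motion. As exogenous information, $B(T)$ has infinite logarithmic value \cite{PK}. Here the value is finite, because a change of plan also changes what the forecast reveals.

The value of exogenous information has been studied in \cite{PK}, \cite{AIS}, \cite{ADI}, and with jumps in \cite{DMOP}, \cite{DO}, \cite{CRT}. See \cite{YS} for a recent use of the Donsker delta method. In \cite{N} anticipation is combined with feedback from the portfolio, but that feedback acts on prices. The idea that a continuous reaction allows a public forecast to be correct is due to Grunberg and Modigliani \cite{GM} and Simon \cite{Si}. The function $\psi$ is the value of the goal problem of \cite{Br} and \cite{FL}.

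The closest mathematical precedent is in statistics, where $\|W\|\le1$ says that $1/W$ is a $p$-value for the hypothesis $\mathcal M$. Reciprocals of $p$-values have been described as maxima of test martingales \cite{SSVV} and as bets selected with hindsight \cite[Section 1.5]{RW}. In \cite[Section 6.5]{MR} a $p$-value is built from a family of wealth processes indexed by the goal. The bound $\|Y\|\le1$ rests on the same use of Markov's inequality. To our knowledge, Problem \ref{prob} has not been considered before.

The paper is arranged as follows:
\begin{itemize}
\item In Section 2 we solve \eqref{fix} and describe the Donsker delta functional of the solution.
\item In Section 3 we derive the weak $L^1$ budget constraint.
\item In Sections 4 and 5 we compare our insider with traders who pursue a fixed goal and with a classical insider, respectively.
\item In Section 6 we apply this to Brownian, Poisson and It\^o--L\'evy markets. We also show that the value can become infinite if continuity is dropped, if the insider selects the solution of \eqref{fix}, or if she gets two forecasts.
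\item The Appendix states the standard results that we use.
\end{itemize}

\section{The forecast and its Donsker delta functional}

\begin{definition}
A \emph{plan} is a jointly measurable family $x(\cdot,y)\in\X(1)$, $y\in[0,\infty)$, such that $y\mapsto x(T,y)$ is continuous a.s. Its \emph{forecast} is
\[
Y=\inf\{y\ge0:\ x(T,y)\le y\},
\]
and the insider's wealth is $X(t)=x(t,Y)$.
\end{definition}

\begin{proposition}\label{basic}
The forecast of a plan is a finite random variable and is a.s.\ the smallest solution of \eqref{fix}. Almost surely,
\begin{equation}\label{key}
x(T,y)\ge y\,\one_{\{Y\ge y\}}\quad\text{for all }y\ge0 .
\end{equation}
If \eqref{fix} a.s.\ has no other solution, then $\{Y\le y\}=\{x(T,y)\le y\}$ a.s.\ for every $y\geq0$.
\end{proposition}

\dproof
Put $h(y)=x(T,y)-y$. The identity $\{Y>y\}=\{\min_{[0,y]}h>0\}$ shows that $Y$ is measurable. For $Q\in\mathcal M$, Theorem \ref{super} and Fatou's lemma give $\E_Q[\liminf_n x(T,n)]\le1$. So a.s.\ $h(n)<0$ for infinitely many integers $n$, and $Y<\infty$.

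Since $h$ is continuous and $h(0)\ge0$, we have $h>0$ on $[0,Y)$ and $h(Y)=0$. This gives \eqref{key}. If $Y$ is the only zero, then $h$ has constant sign on $(Y,\infty)$, and this sign must be negative.
\fproof

Recall from \cite[Section 2]{DO} that $\E[\delta_Y(y)|\F_t]$ represents the conditional density of $Y$. When this density exists and \eqref{fix} has a unique solution, we therefore have
\begin{equation}\label{donsker}
\int_0^y\E[\delta_Y(v)|\F_t]\,dv=P\big(x(T,y)\le y\,\big|\,\F_t\big).
\end{equation}
Thus the weight which is given in advance in \cite{DO} now depends on the control. By \eqref{donsker} with $t=0$, the insider's task at the parameter value $y$ is to make the event $\{x(T,y)>y\}$ likely. These tasks are coupled, because the events have to decrease in $y$.

\section{The general insider portfolio problem}

We call the market \emph{complete} if $\mathcal M=\{Q\}$. We say that \emph{disposal} is allowed if the insider may give money away at time $T$. This means that she may replace $x(T,y)$ by a random field $H(y)$, continuous in $y$, with $0\le H(y)\le x(T,y)$. Proposition \ref{basic} holds for $H$ with the same proof.

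\begin{theorem}[Weak $L^1$ budget constraint]\label{budget}\
\begin{enumerate}
\item[(i)] The forecast of every plan, with or without disposal, satisfies $\|Y\|\le1$.
\item[(ii)] If $W\ge0$ is a random variable with $\|W\|<1$, there is a plan with $Y\ge W$ a.s.
\item[(iii)] In (ii), suppose that disposal is allowed, or that the market is complete and $W$ is not essentially bounded. Then the plan can be chosen so that $W$ is a.s.\ the only solution of \eqref{fix}.
\end{enumerate}
\end{theorem}

\dproof
(i) By \eqref{key}, $yQ(Y\ge y)\le\E_Q[x(T,y)]\le1$ for all $y$ and all $Q\in\mathcal M$.

(ii) Put $\varepsilon=(1-\|W\|)/2$ and
\[
H_k=\min\{W,(k+1)\varepsilon\}\,\one_{\{W\ge(k-1)\varepsilon\}},\qquad k=0,1,2,\dots
\]
For $Q\in\mathcal M$ we have
\[
\E_Q[H_k]\le(k+1)\varepsilon\,Q\big(W\ge(k-1)\varepsilon\big)\le2\varepsilon+\|W\|=1 .
\]
By Theorem \ref{super} there are $X_k\in\X(1)$ with $X_k(T)\ge H_k$. Let $\chi(s)=(1-|s|)^+$ and define the linear interpolations
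\begin{equation}\label{interp}
x(t,y)=\sum_{k\geq0}\chi(y/\varepsilon-k)X_k(t),\qquad H(y)=\sum_{k\geq0}\chi(y/\varepsilon-k)H_k .
\end{equation}
Then $x$ is a plan and $x(T,y)\ge H(y)$.

Since $\|W\|<\infty$, $W$ is finite a.s. Let $m$ be the random integer with $m\varepsilon\le W<(m+1)\varepsilon$. Then
\[
H_k=(k+1)\varepsilon\ \ (k<m),\qquad H_m=H_{m+1}=W,\qquad H_k=0\ \ (k\ge m+2).
\]
So $H(y)-y$ is positive at the nodes $k\varepsilon$ with $k<m$ and negative at those with $k>m$. It equals $W-y$ on $[m\varepsilon,(m+1)\varepsilon]$. Hence
\begin{equation}\label{sign}
H(y)>y\ \text{ for }y<W,\qquad H(W)=W,\qquad H(y)<y\ \text{ for }y>W .
\end{equation}
In particular $x(T,y)>y$ for $y<W$, so $Y\ge W$.

(iii) With disposal, use $H$ and \eqref{sign}. In the second case, add $c_k\one_{\{W\ge(k+1)\varepsilon\}}$ to $H_k$, with the constant $c_k\ge0$ chosen to make the $Q$-expectation equal to $1$. This raises only the nodes with $k<m$, so \eqref{sign} still holds. The superhedges of the new claims satisfy $X_k(T)=H_k$ a.s., and so $x(T,\cdot)=H$.
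\fproof

\begin{coro}\label{value}
For every utility function, $V_U=\sup\{\E[U(W)]:\ W\geq0,\ \|W\|\le1\}$.
\end{coro}

\dproof
Part (i) gives ``$\le$''. If $\|W\|\le1$, then also $\|W\vee1\|\le1$. Apply (ii) to $c(W\vee1)$ with $0<c<1$, let $c\uparrow1$, and use monotone convergence.
\fproof

\begin{remark}\rm
Let $X_k=1+\int\varphi_k\,dS$. Under the plan \eqref{interp} the insider holds $\sum_k\chi(Y/\varepsilon-k)\varphi_k(t)$ shares, and on $\{Y\le n\}$ this is a finite sum. Random constants can be taken outside a forward integral \cite{RV}. So if each $\int\varphi_k\,dS$ is also a forward integral, then $x(t,Y)-1$ is the forward integral of her holdings, as in \cite{DO}.
\end{remark}

\section{A comparison with goal problems}

Define the nonincreasing function
\[
\psi(y)=\sup_{X\in\X(1)}P(X(T)\ge y),\qquad y>0 .
\]

\begin{theorem}\label{goal}
Every plan satisfies $P(Y\ge y)\le\psi(y)$ for all $y>0$. Consequently
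\begin{equation}\label{bound}
V_U\le U(1)+\int_1^\infty\psi(y)\,dU(y).
\end{equation}
If $S$ is continuous, equality holds in \eqref{bound}. In that case there is a sequence of plans whose forecasts satisfy $P(Y_n\ge y)\to\psi(y)$ at every continuity point of $\psi$, and $\E[U(Y_n)]\to V_U$ for every utility function $U$.
\end{theorem}

In an incomplete market, good strategies for different goals need not succeed on nested events. We make the events nested by letting wealth processes coalesce when they meet. Such couplings are classical for diffusions; see \cite{H} for a use in finance. Here the merged processes follow whichever of them has the best conditional chance of success.

\begin{lemma}\label{coal}
Let $S$ be continuous, let $z_0>\dots>z_n>0$, and let $Z_k\in\X(z_k)$. Then there are $\hat Z_k\in\X(z_k)$ such that $\hat Z_0\ge\dots\ge\hat Z_n$ on $[0,T]$ and
\[
P(\hat Z_k(T)\ge1)\ge P(Z_k(T)\ge1),\qquad k=0,\dots,n .
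\]
\end{lemma}

\dproof
We modify the family in steps which do not decrease any $P(Z_k(T)\geq1)$. After $m$ steps there will be a stopping time $\tau_m\le T$ such that
\begin{enumerate}
\item[(a)] $Z_0\ge\dots\ge Z_n$ on $[0,\tau_m]$;
\item[(b)] two members which are equal at $\tau_m$ are equal on $[\tau_m,T]$;
\item[(c)] on $\{\tau_m<T\}$ the members take at most $n+1-m$ different values at $\tau_m$.
\end{enumerate}
For $m=0$ take $\tau_0=0$. Given $\tau_m$, let $\tau=\tau_{m+1}$ be the first time after $\tau_m$ at which two members that differ at $\tau_m$ meet. Put $\tau=T$ if there is no such time. By (b) and continuity, the family is ordered on $[0,\tau]$. On $\{\tau<T\}$ it takes fewer values at $\tau$ than at $\tau_m$.

For each $k$, consider the indices $j$ with $Z_j(\tau)=Z_k(\tau)$. Let $j(k)$ be the smallest of them at which $P(Z_j(T)\ge1|\F_\tau)$ is maximal among them. For all $k$ simultaneously, replace $Z_k$ on $[\tau,T]$ by $Z_{j(k)}$.

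The index $j(k)$ is $\F_\tau$-measurable. If $\varphi_j$ is the integrand of $Z_j$, the new $k$th process has the predictable, $S$-integrable integrand
\[
\varphi_k\one_{[0,\tau]}+\sum_j\one_{\{j(k)=j\}}\varphi_j\one_{(\tau,T]},
\]
so it belongs to $\X(z_k)$. Its conditional success probability given $\F_\tau$ has not decreased. Properties (a)--(c) now hold for $m+1$. After $n+1$ steps, (c) forces $\tau_{n+1}=T$.
\fproof

\noindent Proof of Theorem \ref{goal}.\quad
The first assertion follows from \eqref{key}. It implies \eqref{bound}, because $U(Y)\le U(1)+\int_1^\infty\one_{\{Y\ge y\}}dU(y)$.

Let $S$ be continuous and $n\ge2$. Put $w_k=1+k/n$ for $0\le k\le n^2$. Choose $X_0\equiv1$ and $X_k\in\X(1)$ with $P(X_k(T)\ge w_k)\ge\psi(w_k)-1/n$. Apply Lemma \ref{coal} to $Z_k=X_k/w_k$. The events $A_k=\{\hat Z_k(T)\ge1\}$ decrease in $k$, and
\[
P(A_0)=1,\qquad P(A_k)\ge\psi(w_k)-\frac1n,\qquad Q(A_k)\le\frac1{w_k}\quad(Q\in\mathcal M).
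\]
Let $W_n=\max_kw_k\one_{A_k}$. For $w_{k-1}<w\le w_k$ we have $\{W_n\ge w\}=A_k$. Hence $\|W_n\|\le1$, and Theorem \ref{budget} gives a plan with $Y_n\ge(1-1/n)W_n\geq1-1/n$.

Let $1\le y<y'$. For large $n$ some $w_k$ lies in $[y/(1-1/n),y']$, and then $P(Y_n\ge y)\ge\psi(y')-1/n$. Thus $\liminf_nP(Y_n\ge y)\ge\psi(y+)$. For $y<1$ we have $P(Y_n\geq y)=1$ eventually. Finally,
\[
\E[U(Y_n)]\ge U(1-1/n)+\int_1^\infty P(Y_n\ge y)\,dU(y).
\]
Since $dU$ has no atoms, Fatou's lemma shows that $\liminf_n\E[U(Y_n)]$ is at least the right side of \eqref{bound}.
\fproof

\section{A comparison with a classical insider}

For markets with jumps we use a different comparison. In this section we assume that there is $X^*\in\X(1)$ with
\begin{equation}\label{num}
\ln X^*(T)\in L^1(P),\qquad \E\big[X(T)/X^*(T)\big]\le1\quad\text{for all }X\in\X(1).
\end{equation}
This is the num\'eraire portfolio \cite{Be}. It is log-optimal by Jensen's inequality, so
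\[
G=V_{\ln}-\E[\ln X^*(T)].
\]
The random variable
\[
K=\lfloor\ln X^*(T)\rfloor
\]
does not depend on the insider's actions. A classical insider who knows $K$ chooses $X_k\in\X(1)$ for each $k\in\mathbb Z$ and receives $X_K(T)$. Her additional logarithmic utility is
\[
\Gc=\sup_{(X_k)}\E\big[\ln\big(X_K(T)/X^*(T)\big)\big]\ \ge0 .
\]

We will use the following form of the entropy bound of \cite{AIS}. Let $M_k\ge0$ be random variables with $\E[M_k]\le1$. Let $p_k>0$ be numbers with $\sum_kp_k=1$ and $\E[-\ln p_K]<\infty$. Since $\ln(p_KM_K)\le\sum_kp_kM_k-1$, we have
\begin{equation}\label{ent}
\E[\ln M_K]\le\E[-\ln p_K].
\end{equation}
Taking $M_k=X_k(T)/X^*(T)$ and $p_k$ proportional to $e^{-|k|}$ shows that $\Gc<\infty$.

\begin{theorem}\label{compare}
If \eqref{num} holds, then $|G-\Gc|\le\ln(2+\Gc)+8$. In particular, $G$ is finite.
\end{theorem}

\dproof
We mix over levels, much as in the calibration of $p$-values \cite{SSVV}. Write $X^*$ and $X_k$ for terminal values. For $0<\varepsilon<1$,
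\begin{equation}\label{geo}
1+\sum_{j\ge0}e^{-\varepsilon j}\le2+\frac1\varepsilon\le\frac3\varepsilon .
\end{equation}

\emph{Step 1: from a plan to a classical insider.} Given a plan, \eqref{geo} and Theorem \ref{super} provide elements of $\X(1)$ with
\[
X_k\ge\frac\varepsilon3\Big(X^*+\sum_{j\ge0}e^{-\varepsilon j}x(T,e^{k+j})\Big),\qquad k\in\mathbb Z.
\]
Put $R=Y/X^*$. We claim that
\begin{equation}\label{s1}
X_K/X^*\ge\frac{\varepsilon}{3}\,e^{-2}R^{1-\varepsilon}.
\end{equation}
If $R\le1$, the term $X^*$ suffices. If $R>1$, take $j=\lfloor\ln Y\rfloor-K$. Then $0\le j\le\ln R+1$ and $Y/e<e^{K+j}\le Y$. By \eqref{key},
\[
e^{-\varepsilon j}x(T,e^{K+j})\ge e^{-1}R^{-\varepsilon}\,Y/e,
\]
which proves \eqref{s1}. Taking logarithms and expectations, we get
\begin{equation}\label{up}
(1-\varepsilon)G\le\Gc+2+\ln(3/\varepsilon).
\end{equation}

\emph{Step 2: from a classical insider to a plan.} Given $(X_k)$, define $W\geq0$ by
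\[
(W/X^*)^{1+\varepsilon}=e^{-1}X_K/X^* .
\]
Let $w>0$ and $n=\lfloor\ln w\rfloor$. We claim that
\begin{equation}\label{s2}
w\one_{\{W\ge w\}}\le X^*+\sum_{j\ge0}e^{-\varepsilon j}X_{n-j}.
\end{equation}
Only the case $X^*<w\le W$ needs proof. There $j=n-K$ satisfies $0\le j\le\ln(W/X^*)+1$, so
\[
e^{-\varepsilon j}X_{n-j}\ge e^{-1}(W/X^*)^{-\varepsilon}X_K=W\ge w .
\]
By \eqref{s2} and \eqref{geo}, $\|\varepsilon W/3\|\le1$. Corollary \ref{value} now gives
\begin{equation}\label{low}
G\ge\frac{\Gc-1}{1+\varepsilon}-\ln(3/\varepsilon).
\end{equation}

\emph{Step 3.} Take $\varepsilon=1/(2+\Gc)$. Then \eqref{low} gives $G\ge\Gc-2-\ln3-\ln(2+\Gc)$. The right side of \eqref{up} is $A=\Gc+2+\ln3+\ln(2+\Gc)$, and $A\le4(1+\Gc)$. Hence $G\le A+A/(1+\Gc)\le A+4$.
\fproof

\section{Applications}

\subsection{Complete atomless markets and the Brownian case}

Suppose that $\mathcal M=\{Q\}$ and that $(\Omega,\F_T,P)$ has no atoms. Put $L=dP/dQ$. By Theorem \ref{NP}, $L=\ell(\xi)$, where $\ell$ is nonincreasing and $\xi$ is uniform on $(0,1)$ under $Q$. Put
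\[
W^*=1/\xi,\qquad F(u)=\int_0^u\ell(v)\,dv=P(\xi\le u).
\]
Then $\|W^*\|=1$. If $\|W\|\le1$ and $y\ge1$, then $Q(W\ge y)\le1/y$, and Theorem \ref{NP} gives
\[
P(W\ge y)\le F(1/y)=P(W^*\ge y).
\]
For $y<1$ we have $P(W^*\geq y)=1$. So $W^*$ attains the supremum in Corollary \ref{value} for every $U$.

If $\ln L\in L^1(P)$, then \eqref{num} holds with $X^*(T)=L$. Under $P$, the variable $\ln W^*$ has the density $f(s)=e^{-s}\ell(e^{-s})$, $s>0$. Therefore
\[
G=\E[-\ln(\xi\,\ell(\xi))]=\E[-\ln f(\ln W^*)].
\]
Moreover $u\ell(u)\le F(u)$, with equality a.e.\ if and only if $\ell$ is constant. Since $F(\xi)$ is uniform under $P$, we get $G\ge\E[-\ln F(\xi)]=1$. Together with Theorem \ref{budget}(iii), this proves the next result.

\begin{theorem}\label{complete}
In a complete atomless market, $V_U=\E[U(W^*)]$ for every utility function. For each $c\in(0,1)$ there is a plan, without disposal, for which $cW^*$ is the only solution of \eqref{fix}. If $\ln L\in L^1(P)$, then
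\[
G=-\int_0^\infty f(s)\ln f(s)\,ds\ \ge\ 1,
\]
where $f$ is the $P$-density of $\ln W^*$. Equality holds if and only if $P=Q$.
\end{theorem}

In the Black--Scholes market $dS=S(b_0\,dt+\sigma_0\,dB)$, with the Brownian filtration, $\sigma_0>0$ and $\theta=b_0/\sigma_0\ge0$, we have $L=\exp(\theta B(T)+\theta^2T/2)$. Writing $\Phi$ for the standard normal distribution function, we obtain:

\begin{coro}
In this market one can take
\[
W^*=1\Big/\Phi\Big(-\frac{B(T)+\theta T}{\sqrt T}\Big).
\]
If $b_0=0$, then $P(W^*\ge y)=1/y$ for $y\ge1$, and $G=1$ for all $T>0$ and $\sigma_0>0$.
\end{coro}

\subsection{The Poisson process case}

In general semimartingale markets, optimal wealth need not increase with initial capital \cite[Remark 2]{KS}. We show that the equality in Theorem \ref{goal} can likewise fail with jumps, even in a complete market.

Let $\mathbb F$ be generated by a Poisson process $N$ with intensity $\lambda$, put $\tilde N(t)=N(t)-\lambda t$, and let
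\begin{equation}\label{poi}
dS(t)=S(t-)[b_0\,dt+\gamma_0\,d\tilde N(t)],\qquad b_0<0<\gamma_0 .
\end{equation}
Under the unique $Q\in\mathcal M$ the intensity is $\lambda'=\lambda-b_0/\gamma_0$. Thus $dP/dQ=L_0r^{N(T)}$, with $r=\lambda/\lambda'<1$ and $L_0=e^{(\lambda'-\lambda)T}$. In particular $\psi(y)\le L_0/y$.

\begin{proposition}
In the market \eqref{poi}, the inequality \eqref{bound} is strict whenever its right side is finite. This includes $U=\ln$.
\end{proposition}

\dproof
The event $\{N(T)=0\}$ is an atom. Let $q$ be its $Q$-probability, and let $1<y<1/q<y'$. For any plan put $A=\{Y\ge y\}$ and $A'=\{Y\ge y'\}\subset A$. Since $Q(A')\le1/y'<q$, the event $A'$ misses the atom, and so $P(A')\le rL_0Q(A')$. Hence
\begin{equation}\label{gap}
P(A)\le L_0\big(Q(A)-Q(A')\big)+P(A')\le L_0/y-(1/r-1)P(A').
\end{equation}

Suppose equality holds in \eqref{bound}. Along a maximizing sequence, $P(Y_n\ge\cdot)\to\psi$ in $L^1((1,\infty),dU)$. A subsequence converges $dU$-a.e., hence on a dense set. The claim $y\one_{\{N(T)=0\}}$ costs less than $1$, so $\psi(y)\ge L_0q$. For $y,y'$ in the dense set, \eqref{gap} therefore gives
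\[
L_0q\le L_0/y-(1/r-1)\psi(y').
\]
Letting $y\uparrow1/q$ we get $\psi(y')=0$. This is false, because $y'\one_{\{N(T)\ge n\}}$ costs less than $1$ for large $n$.
\fproof

\subsection{Logarithmic utility in the It\^o--L\'evy case}

Let $\mathbb F$ be generated by a Brownian motion $B$ and an independent Poisson random measure with L\'evy measure $\nu$ and compensated version $\tilde N$. Let
\begin{equation}\label{levy}
dS(t)=S(t-)\,d\mathcal R(t),\qquad \mathcal R(t)=b_0t+\sigma_0B(t)+\int_0^t\!\int_{\mathbb R}\gamma_0(\zeta)\tilde N(ds,d\zeta).
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A1)] $b_0\ne0$ and $\sigma_0\geq0$ are constants, and $\gamma_0>-1$ is a bounded function in $L^2(\nu)$.
\item[(A2)] There is a number $\pi$ with $\inf_\zeta(1+\pi\gamma_0(\zeta))>0$ and
\[
b_0=\pi\sigma_0^2+\int_{\mathbb R}\frac{\pi\gamma_0^2}{1+\pi\gamma_0}\,d\nu .
\]
\end{itemize}
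The equation in (A2) is the first order condition of \cite[Section 6.5]{DO} without inside information. Since $b_0\neq0$, we have $\pi\ne0$ and $\mathcal R$ is not deterministic.

Write $\mathcal E$ for the stochastic exponential and $\eta\cdot Z$ for $\int\eta\,dZ$. Put $X^*=\mathcal E(\pi\mathcal R)$ and $g=\E[\ln X^*(1)]$. Define
\begin{align*}
\Lambda(t)&=\ln X^*(t)-gt=\pi\sigma_0B(t)+\int_0^t\!\int_{\mathbb R}\ln(1+\pi\gamma_0)\,\tilde N(ds,d\zeta),\\
M(t)&=\sigma_0B(t)+\int_0^t\!\int_{\mathbb R}\frac{\gamma_0}{1+\pi\gamma_0}\,\tilde N(ds,d\zeta).
\end{align*}
Then $(\Lambda,M)$ is a centred L\'evy process with bounded jumps. The correlation $\rho$ of $\Lambda(1)$ and $M(1)$ satisfies
\begin{equation}\label{rho}
\rho^2=\frac{\Big(\pi\sigma_0^2+\int\frac{\gamma_0\ln(1+\pi\gamma_0)}{1+\pi\gamma_0}\,d\nu\Big)^2}
{\Big(\pi^2\sigma_0^2+\int\ln^2(1+\pi\gamma_0)\,d\nu\Big)\Big(\sigma_0^2+\int\frac{\gamma_0^2}{(1+\pi\gamma_0)^2}\,d\nu\Big)} .
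\end{equation}

By (A2), $\mathcal R=M+\pi[\mathcal R,M]$. So Yor's formula gives, for bounded predictable $\eta$,
\begin{equation}\label{yor}
X^*\,\mathcal E(\eta\cdot M)=\mathcal E\big((\pi+\eta)\cdot\mathcal R\big).
\end{equation}
The choices $\eta=-\pi$ and $\eta=1-\pi$ show that $1/X^*=\mathcal E(-\pi M)$ and $S/X^*$ are martingales. Hence $\mathcal M\ne\emptyset$. If $X\in\X(1)$ and $dX=a\,d\mathcal R$, the product rule gives
\begin{equation}\label{rel}
d\Big(\frac X{X^*}\Big)=\frac{a\,d\mathcal R-\pi X_-\,dM-\pi a\,d[\mathcal R,M]}{X^*_-}=\frac{a-\pi X_-}{X^*_-}\,dM .
\end{equation}
By Theorem \ref{AS}, \eqref{num} holds.

The variable $K=\lfloor gT+\Lambda(T)\rfloor$ carries information about $\Lambda$, whereas by \eqref{rel} a trader can bet only on $M$. The next lemma gives a lower bound for what $K$ is worth when one bets on a correlated martingale.

\begin{lemma}\label{bridge}
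Let $(\Lambda,Z)$ be a centred $\mathbb F$-L\'evy process with bounded jumps and $\mathrm{Var}\,Z(1)>0$. Let $r$ be the correlation of $\Lambda(1)$ and $Z(1)$. There is a constant $c$ with the following property. For each $T\ge1$ there are bounded predictable processes $\eta_k$, $k\in\mathbb Z$, such that $D_k=\mathcal E(\eta_k\cdot Z)$ is strictly positive, $\ln D_K(T)$ is integrable, and
\[
\E[\ln D_K(T)]\ge\tfrac12r^2\ln T-c .
\]
\end{lemma}

\dproof
Put
\[
\Sigma^2=\mathrm{Var}\,\Lambda(1),\quad J=\mathrm{Var}\,Z(1),\quad C=\mathrm{Cov}(\Lambda(1),Z(1)),\quad \kappa=\frac{C}{J\Sigma^2}.
\]
Let $\beta\geq1$ bound the absolute jumps of $Z$. Put $\delta=1/(2\beta)$, and let $\phi(a)=(-\delta)\vee a\wedge\delta$. On $I_n=(T-n,T-n+1]$, $n=1,\dots,\lfloor T\rfloor$, define
\[
\eta_k=\phi\Big(\kappa\,\frac{k-gT-\Lambda(T-n)}{n}\Big).
\]
Put $\eta_k=0$ elsewhere. Then $|\eta_k\Delta Z|\le1/2$, so $D_k>0$.

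Let $z_n$ and $q_n$ be the increments of $Z$ and $[Z,Z]$ over $I_n$. For $|u|\le1/2$ we have $|\ln(1+u)-u+u^2/2|\le|u|^3$. So if $\eta$ is the value of $\eta_k$ on $I_n$, the increment of $\ln D_k$ over $I_n$ differs from $\eta z_n-\frac12\eta^2q_n$ by at most $\beta|\eta|^3q_n$. This holds a.s.\ for all $k$ at once, so we may put $k=K$. In particular $\ln D_K(T)$ is integrable.

On $I_n$ we have $\eta_K=\phi(a_n)$, where
\[
a_n=\frac{\kappa(\Delta_n-\vartheta)}n,\qquad\Delta_n=\Lambda(T)-\Lambda(T-n),\qquad\vartheta=\ln X^*(T)-K\in[0,1).
\]
Since $|\phi(a)|\le|a|$ and $|\phi(a)-a|\le|a|^3/\delta^2$,
\begin{equation}\label{three}
\ln D_K(T)\ge\sum_na_nz_n-\frac12\sum_na_n^2q_n-\sum_n|a_n|^3\big(\delta^{-2}|z_n|+\beta q_n\big).
\end{equation}
We estimate the three sums, with constants that depend on neither $n$ nor $T$. The pairs $(z_n,q_n)$ are i.i.d., have moments of all orders, and satisfy $\E[z_n]=0$ and $\E[z_n^2]=\E[q_n]=J$.

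For the first sum, $\E[\Delta_nz_n]=C$. The variable $\vartheta$ is the same in all terms, so
\[
\Big|\E\Big[\vartheta\sum_n\frac{z_n}n\Big]\Big|\le\Big(J\sum_n n^{-2}\Big)^{1/2}.
\]
The first sum therefore has expectation $\kappa C\sum_n1/n+O(1)$.

For the second sum, write $\Delta_n-\vartheta=\Delta_{n-1}+e_n$. The variables $e_n$ are bounded in $L^4$, and $\Delta_{n-1}$ is independent of $q_n$. Applying the Cauchy--Schwarz inequality to the cross term, we get
\[
\E[a_n^2q_n]=\frac{\kappa^2}{n^2}\big((n-1)\Sigma^2J+O(\sqrt n)\big)=\frac{\kappa^2\Sigma^2J}n+O(n^{-3/2}).
\]

For the third sum, $\E[\Delta_n^6]=O(n^3)$ gives $\E[a_n^6]=O(n^{-3})$. By the Cauchy--Schwarz inequality, its $n$th term has expectation $O(n^{-3/2})$.

Since $\kappa C-\frac12\kappa^2\Sigma^2J=\frac12r^2$, the lemma follows from \eqref{three}.
\fproof

We use the lemma twice. With $Z=M$ it gives a strategy. With $Z$ orthogonal to $M$ it gives an upper bound, in the spirit of the fictitious completions of \cite{KLSX}.

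\begin{theorem}\label{long}
In the market \eqref{levy}, assume (A1) and (A2). Then, as $T\to\infty$,
\[
\Gc=\tfrac12\rho^2\ln T+O(1),\qquad G=\tfrac12\rho^2\ln T+O(\ln\ln T).
\]
Here $0<\rho^2\le1$. We have $\rho^2=1$ if and only if either $\gamma_0=0$ $\nu$-a.e., or $\sigma_0=0$ and $\gamma_0$ takes $\nu$-a.e.\ only one nonzero value.
\end{theorem}

\dproof
\emph{Lower bound for $\Gc$.} Apply Lemma \ref{bridge} with $Z=M$. By \eqref{yor}, $X_k=X^*D_k$ belongs to $\X(1)$. Hence $\Gc\ge\frac12\rho^2\ln T-c$.

\emph{Upper bound for $\Gc$.} Put
\[
Z=\Lambda-\frac{\mathrm{Cov}(\Lambda(1),M(1))}{\mathrm{Var}\,M(1)}\,M .
\]
If $\rho^2<1$, Lemma \ref{bridge} applies to $Z$ with $r^2=1-\rho^2$, and we take the processes $D_k$ that it provides. If $\rho^2=1$, take $D_k\equiv1$.

The L\'evy process $[M,Z]$ has mean zero, so it is a martingale. Let $X_k\in\X(1)$ be arbitrary. By \eqref{rel} and the product rule, $D_kX_k/X^*$ is nonnegative and equals $1$ plus a stochastic integral with respect to the martingale $(M,Z,[M,Z])$. By Theorem \ref{AS}, its terminal value has expectation at most $1$.

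Apply \eqref{ent} to these terminal values, with $p_k$ proportional to $\exp(-|k-gT|/\sqrt T)$. The normalizing sum is at most $4\sqrt T$, and $\E|K-gT|\le\Sigma\sqrt T+1$. Hence
\[
\E\Big[\ln\frac{X_K(T)}{X^*(T)}\Big]+\E[\ln D_K(T)]\le\tfrac12\ln T+\ln4+\Sigma+1 .
\]
Since $\E[\ln D_K(T)]\ge\frac12(1-\rho^2)\ln T-c$, we obtain $\Gc\le\frac12\rho^2\ln T+O(1)$. The formula for $G$ now follows from Theorem \ref{compare}.

\emph{The range of $\rho^2$.} Every nonzero contribution to $\mathrm{Cov}(\Lambda(1),M(1))$ has the sign of $\pi$, so $\rho\ne0$. We have $\rho^2=1$ if and only if $\Lambda=\alpha\pi M$ for a constant $\alpha$. This means that $\sigma_0=\alpha\sigma_0$, and that
\[
\frac{(1+u)\ln(1+u)}u=\alpha\quad\text{for }u=\pi\gamma_0(\zeta),\ \nu\text{-a.e.\ on }\{\gamma_0\ne0\}.
\]
The left side is the slope of a chord from $0$ of a strictly convex function whose derivative at $0$ is $1$. It is therefore strictly increasing in $u$ and never equals $1$. This gives the two stated cases.
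\fproof

Consider the Brownian--Poisson market of \cite[Section 6.4]{DO}, with constants $b_0\ne0$, $\sigma_0>0$ and $-1<\gamma_0\ne0$. Assumption (A2) holds there, because its right side maps the half-line $\{\pi:1+\pi\gamma_0>0\}$ onto $\mathbb R$. So in that market $G/\ln T$ converges to a limit strictly between $0$ and $\frac12$.

\subsection{Discontinuous plans, selected solutions and two forecasts}

We end by showing why Problem \ref{prob} is posed as it is. Take the Black--Scholes market with $b_0=0$, where $V_{\ln}=1$. Every $H\ge0$ with $\E[H]=1$ is the terminal value of the process $\E[H|\F_t]$, which lies in $\X(1)$. So it is enough to specify terminal values.

\begin{proposition}\label{sharp}
In this market, let $m>1$ and $0<T_1<T$.
\begin{enumerate}
\item[(i)] There is a plan for which \eqref{fix} a.s.\ has a solution $y\ge m$.
\item[(ii)] There is a jointly measurable family $x(\cdot,y)\in\X(1)$, discontinuous in $y$, for which \eqref{fix} a.s.\ has exactly one solution, and this solution is at least $m$.
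\item[(iii)] There is a family $x(\cdot,y)\in\X(1)$, continuous in $y=(y_1,y_2)\in[0,\infty)^2$, for which the system $x(T_1,y)=y_1$, $x(T,y)=y_2$ a.s.\ has exactly one solution, and this solution has $y_2\ge m$.
\end{enumerate}
\end{proposition}

\dproof
Partition $\Omega$ into finitely many events $A_j$ with distinct probabilities in $(0,1/m)$. Put $w_j=1/P(A_j)$ and $x(T,w_j)=w_j\one_{A_j}$. Then $w_j$ solves \eqref{fix} on $A_j$. For (i), interpolate linearly between the points $w_j$, and keep $x(T,\cdot)$ constant beyond the extreme ones. For (ii), put $x(T,1)=S(T)/S(0)$, and $x(T,y)=1$ for all remaining $y$.

For (iii), take an integer $n\geq 4m$ and a partition $A_1,\dots,A_n\in\F_{T_1}$ with $P(A_j)=1/n$. Define
\[
\Theta=1+\mathrm{sign}\big(B(T)-B(T_1)\big)\sum_{j=1}^n\frac j{2n}\one_{A_j},\qquad
d(y)=2n\Big|\frac{y_2}{y_1\vee\frac12}-1\Big| .
\]
Then $\Theta\ge\frac12$ and $\E[\Theta|\F_{T_1}]=1$. With $\chi$ as in \eqref{interp}, put
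\[
H(y)=1+\frac12\sum_{j=1}^n\chi(d(y)-j)\,(n\one_{A_j}-1),\qquad x(T,y)=\Theta H(y).
\]
Then $\E[H(y)]=1$ and $x(T_1,y)=H(y)\ge\frac12$.

Any solution of the system has $y_1\ge\frac12$ and $y_2=\Theta y_1$. On $A_j$ this forces $d(y)=j$, and hence $y_1=H(y)=(n+1)/2$. Conversely, $y=\frac{n+1}2(1,\Theta)$ is a solution. It has $y_2\ge(n+1)/4\geq m$.
\fproof

\section{Appendix}

We collect the known results used above.

\begin{theorem}[\cite{AS}]\label{AS}
If a stochastic integral with respect to a vector-valued local martingale is bounded below by a constant, then it is a local martingale, and hence a supermartingale.
\end{theorem}

\begin{theorem}[Superhedging, \cite{DS}]\label{super}
In the market of Section 1, let $H\ge0$ be $\F_T$-measurable and $x>0$. There is $X\in\X(x)$ with $X(T)\ge H$ a.s.\ if and only if $\E_Q[H]\le x$ for all $Q\in\mathcal M$.
\end{theorem}

The theorem is stated in \cite{DS} for sigma-martingale measures. Since $S$ is positive, these are local martingale measures by Theorem \ref{AS}.

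\begin{theorem}[Quantile transform and Neyman--Pearson lemma, \cite{FS}]\label{NP}
Let $Q$ be atomless, $P\sim Q$ and $L=dP/dQ$. There are a nonincreasing function $\ell$ on $(0,1)$ and a random variable $\xi$, uniform on $(0,1)$ under $Q$, with $L=\ell(\xi)$ a.s. If $Q(A)\le u\le1$, then $P(A)\le P(\xi\le u)$.
\end{theorem}

In Section 6.3 we also used the following facts; see \cite{P}. A L\'evy process with bounded jumps has moments of all orders. If it is centred, its stochastic exponential is a martingale. Yor's formula states that $\mathcal E(X)\mathcal E(Z)=\mathcal E(X+Z+[X,Z])$ for semimartingales starting at $0$. Finally, if $Z(0)=0$ and $\Delta Z>-1$, then
\[
\ln\mathcal E(Z)(t)=Z(t)-\tfrac12[Z,Z]^c(t)+\sum_{s\le t}\big(\ln(1+\Delta Z(s))-\Delta Z(s)\big).
\]

\end{document}
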